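\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{On the sign patterns for which the semi-smooth Newton method solves every positive definite piecewise linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The semi-smooth Newton method for $x^++Tx=b$ may cycle when $T$ is symmetric and positive definite. We determine all patterns of zeros and signs of $T$ that exclude this. If only the zeros are prescribed, convergence is guaranteed exactly when the graph of $T$ is a forest. If the signs are also prescribed, connected patterns of order $n$ fall into three classes. When every circuit has an even number of positive edges, the worst-case number of iterations is exactly $n+1$, for each matrix with that pattern. For one exceptional family, built on a positive triangle, the worst case over the pattern lies between $n+2$ and $O(n^2)$. Every other pattern admits a cycle of three points. The upper bounds come from two theorems that need no symmetry: the method ends in at most $n+1$ iterations for all $H$-matrices with positive diagonal, and in $O(n^2)$ iterations for a nonsingular $M$-matrix plus a nonnegative matrix of rank one. Finally, we show that the same patterns decide the convergence of the primal-dual active set method for nonnegatively constrained quadratic programming.
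\end{abstract}

\section{Introduction}

Given $T\in\R^{n\times n}$ and $b\in\R^n$, the problem studied here is to find $x\in\R^n$ with
\begin{equation}\label{eq:pwls}
x^++Tx=b,
\end{equation}
where $x_i^+=\max\{x_i,0\}$. This system appears in models of free-surface flow \cite{BC}. It also encodes the optimality conditions of the quadratic program
\begin{equation}\label{eq:qp}
\text{minimize }\ \tfrac12z^\top Qz+q^\top z\quad\text{subject to }\ z\in\R^n_+,
\end{equation}
and, with $\hat T=-2T-\Id$ and $\hat b=-2b$, it becomes the absolute value equation
\begin{equation}\label{eq:ave}
\hat Tx-|x|=\hat b.
\end{equation}
From a point $x^0\in\R^n$, the \emph{semi-smooth Newton method} for \eqref{eq:pwls} computes
\begin{equation}\label{eq:newton}
\left(P(x^k)+T\right)x^{k+1}=b,\quad k\in\NN,\qquad\text{where }\ P(x):=\diag(\sgn(x^+)).
\end{equation}

A conjecture from \cite{BFNP} asserted that \eqref{eq:newton} always terminates if $T$ is symmetric and positive definite. Armijo, Bello-Cruz and Haeser \cite{ABH} proved it for diagonal matrices and for $n=2$, and refuted it with a full matrix of order three. In terms of the graph of $T$, the conjecture thus holds for isolated vertices and for a single edge, and fails for a triangle. In applications such as the aquifer model in \cite{ABH}, the entries of $T$ change from one system to the next, while the discretization dictates where the nonzero entries lie and which signs they have. This leads to our question: \emph{for which patterns of zeros and signs is the conjecture true?} As far as we know it has not been raised before, and the available theorems do not settle it even for tridiagonal matrices.

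Those theorems are mainly of two kinds. The first kind bounds a norm, for instance $\|T^{-1}\|<1/2$ in \cite{BBFN}, or $\|T^{-1}\|<1$ for positive definite $T$ in \cite{ABH2}. Griewank et al.\ \cite{GBRS} and Radons and Rump \cite{RR} obtain termination in at most $n+1$ iterations when $C=\hat T^{-1}$ satisfies $\|C\|_\infty<1/2$, and \cite{RR} allows larger norms for certain diagonally dominant or tridiagonal $C$. These are conditions on an inverse, and the pattern of $T$ does not imply them. The second kind assumes an $M$-matrix, so that the iterates are monotone and their number is at most linear in $n$ \cite{BC,HIK,Guo}. Convergence is extended in \cite{HIK} to small perturbations of $M$-matrices. On the negative side, cycles of the equivalent active set iteration appear in \cite{BG,CHR}. Linear bounds on further matrix classes are known for other algorithms, which change one sign at a time; see \cite{PC} for $H$-matrices and \cite{CX} for $\|C\|_\infty\le r<1$.

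We answer the question completely in Theorem \ref{thm:main}. Section \ref{sec:H} shows that \eqref{eq:newton} ends in at most $n+1$ iterations under a weighted diagonal dominance condition, whatever the signs of the off-diagonal entries. This covers all positive definite matrices with a \emph{balanced} pattern, forests in particular, and the bound is attained for each irreducible such matrix. Balance turns out not to be necessary. Section \ref{sec:tripod} presents a family of unbalanced patterns, the \emph{tripods}, on which the method also converges, although it may need more than $n+1$ iterations. Section \ref{sec:class} proves that there is no further exception, by transporting a single counterexample of order three to all remaining patterns. Section \ref{sec:qp} carries the classification over to the Hessian of problem \eqref{eq:qp}.

\subsection{Notations and preliminaries}

Inequalities between vectors or matrices are entrywise, $e_i$ is the $i$-th canonical vector, and $F(x):=x^++Tx-b$. For any $x,z\in\R^n$ we have
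\begin{equation}\label{eq:secant}
x^+-z^+=\Delta(x-z)\quad\text{for some diagonal matrix }\ 0\le\Delta\le\Id.
\end{equation}
Hence, if $\Delta+T$ is nonsingular for all such $\Delta$, then \eqref{eq:newton} is well defined and \eqref{eq:pwls} has at most one solution. In that case the sequence stays constant once it reaches the solution. As in \cite{ABH}, iteration \eqref{eq:newton} gives, for $k\ge1$,
\begin{equation}\label{eq:res}
F(x^k)=\left(P(x^k)-P(x^{k-1})\right)x^k\ge0,\qquad x^k-x^{k+1}=\left(P(x^k)+T\right)^{-1}F(x^k).
\end{equation}

A \emph{signed graph} is a simple graph in which each edge is labeled positive or negative. The signed graph of a symmetric matrix $T=(t_{ij})$ has vertices $1,\dots,n$ and an edge $ij$, with the sign of $t_{ij}$, whenever $i\ne j$ and $t_{ij}\ne0$. Let $\cS(G)$ be the set of symmetric positive definite matrices whose signed graph is $G$. We write $N(G)$ for the least $k$ such that $x^k$ solves \eqref{eq:pwls} for all $T\in\cS(G)$, $b$ and $x^0$, and $N(G)=\infty$ if there is no such $k$.

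Cycles of a graph will be called \emph{circuits}, to distinguish them from cycles of the method. A path or circuit is \emph{odd} or \emph{even} according to the parity of its number of \emph{positive} edges. We call $G$ \emph{balanced} if all its circuits are even; this is the notion of \cite{Harary} with the two signs interchanged. By Harary's theorem, $G$ is balanced if, and only if, there is $s\in\{-1,1\}^n$ such that an edge $ij$ is positive exactly when $s_i\ne s_j$.

We will use the following classical facts.

\begin{theorem}[$M$-matrices \cite{BP}, Chapter 6]\label{thm:M}
Let $M\in\R^{n\times n}$ have nonpositive off-diagonal entries. Then $M$ is invertible with $M^{-1}\ge0$ if, and only if, $M\omega>0$ for some $\omega>0$. Such a matrix is called a nonsingular $M$-matrix. For symmetric $M$, these conditions are equivalent to positive definiteness. An irreducible nonsingular $M$-matrix satisfies $M^{-1}>0$.
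\end{theorem}

In particular, adding a nonnegative diagonal matrix to a nonsingular $M$-matrix gives another one.

\section{Dominant matrices and balanced patterns}\label{sec:H}

The diagonal entries of the Newton matrices are $t_{ii}$ or $t_{ii}+1$. This motivates the next condition, in which $T$ need not be symmetric.

\begin{definition}[Weighted dominance]\label{def:dom}
Let $\mu_i:=\min_{0\le p\le1}|t_{ii}+p|$. We say that $T$ is weighted dominant if there is $\omega>0$ such that
\begin{equation}\label{eq:dom}
\mu_i\omega_i>\sum_{j\ne i}|t_{ij}|\omega_j,\qquad i=1,\dots,n.
\end{equation}
\end{definition}

If the diagonal of $T$ is positive, then $\mu_i=t_{ii}$ and \eqref{eq:dom} says precisely that $T$ is an $H$-matrix. As in \cite{GBRS,RR}, we will show that each iteration fixes one more sign forever. We do not identify that sign, as those works do. Its existence follows from a maximum principle for the oscillation of the future iterates.

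\begin{theorem}[Finite convergence under weighted dominance]\label{thm:H}
Let $T$ be weighted dominant. For all $b,x^0\in\R^n$, iteration \eqref{eq:newton} is well defined and $x^{n+1}$ is the unique solution of \eqref{eq:pwls}.
\end{theorem}

\begin{proof}
For every diagonal $0\le\Delta\le\Id$, the matrix $(\Delta+T)\diag(\omega)$ is strictly diagonally dominant, hence nonsingular. So the method is well defined and there is at most one solution.

Let $I_k$ be the set of indices $i$ such that either $x_i^m>0$ for all $m\ge k$, or $x_i^m<0$ for all $m\ge k$. Since $I_0\subseteq I_1\subseteq\dots\subseteq I_{n+1}\subseteq\{1,\dots,n\}$, there is $k\in\{1,\dots,n+1\}$ with $I_{k-1}=I_k$. The sequence takes finitely many values, so we may define
\[
d_i:=\max_{m\ge k}x_i^m-\min_{m\ge k}x_i^m,\qquad i=1,\dots,n.
\]
Fix $i$, and let the maximum and the minimum be attained at $m\ge k$ and $l\ge k$, respectively. Let $p$ and $p'$ be the $i$-th diagonal entries of $P(x^{m-1})$ and $P(x^{l-1})$. Subtracting the $i$-th equations of the systems that define $x^m$ and $x^l$, we obtain
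\begin{equation}\label{eq:osc}
\left|(t_{ii}+p)x_i^m-(t_{ii}+p')x_i^l\right|=\Big|\sum_{j\ne i}t_{ij}(x_j^m-x_j^l)\Big|\le\sum_{j\ne i}|t_{ij}|d_j.
\end{equation}
There are two cases.
\begin{itemize}
\item[1)] If $i\in I_k=I_{k-1}$, then $p=p'$, because $m-1,l-1\ge k-1$. The left-hand side of \eqref{eq:osc} equals $|t_{ii}+p|\,d_i\ge\mu_id_i$.
\item[2)] If $i\notin I_k$, then $x_i^m\ge0\ge x_i^l$. Since $\mu_i>0$, the numbers $t_{ii}+p$ and $t_{ii}+p'$ have the same sign. The left-hand side of \eqref{eq:osc} equals $|t_{ii}+p||x_i^m|+|t_{ii}+p'||x_i^l|\ge\mu_id_i$.
\end{itemize}
Thus $\mu_id_i\le\sum_{j\ne i}|t_{ij}|d_j$ for every $i$. If $d\ne0$, an index that maximizes $d_i/\omega_i$ contradicts \eqref{eq:dom}. Hence $x^m=x^k$ for all $m\ge k$, and $(P(x^k)+T)x^k=b$ shows that this point solves \eqref{eq:pwls}.
\end{proof}

\begin{remark}[The conditions of \cite{ABH}]
The strong Sassenfeld condition of \cite{ABH}, which is implied by strong diagonal dominance, provides $\beta_1,\dots,\beta_n\in(0,1)$ with
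\[
|t_{ii}|\beta_i=\sum_{j<i}|t_{ij}|\beta_j+\sum_{j>i}|t_{ij}|+1>\sum_{j\ne i}|t_{ij}|\beta_j+\beta_i.
\]
Since $\mu_i\ge|t_{ii}|-1$, inequality \eqref{eq:dom} holds with $\omega_i=\beta_i$. So both conditions introduced there for the Jacobi and Gauss-Seidel variants make the Newton method itself end in at most $n+1$ iterations.
\end{remark}

\begin{remark}[Absolute value equations]
Mangasarian's iteration \cite{Man} for \eqref{eq:ave} is \eqref{eq:newton} with the entry $1/2$ in $P(x)$ whenever $x_i=0$. The proof above applies to it unchanged. It therefore ends in at most $n+1$ iterations if $(|\hat t_{ii}|-1)\omega_i>\sum_{j\ne i}|\hat t_{ij}|\omega_j$ for some $\omega>0$ and all $i$. This extends and sharpens the bound $n+2$ of \cite[Theorem 13]{Guo} for the case where $\hat T-\Id$ is a nonsingular $M$-matrix.
\end{remark}

On a balanced pattern, positive definiteness already implies weighted dominance. Moreover, the worst case is the same for all matrices with the pattern.

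\begin{theorem}[Exact worst case for balanced patterns]\label{thm:bal}
Let $G$ be a connected balanced signed graph with $n$ vertices and let $T\in\cS(G)$. Then $x^{n+1}$ solves \eqref{eq:pwls} for all $b$ and $x^0$. Moreover, there is $b$ such that, starting from $x^0=0$, the point $x^n$ is not a solution.
\end{theorem}

\begin{proof}
Take $s$ from Harary's theorem and let $M:=\diag(s)\,T\diag(s)$. This matrix is positive definite, with diagonal entries $t_{ii}$ and off-diagonal entries $-|t_{ij}|$. By Theorem \ref{thm:M}, $M\omega>0$ for some $\omega>0$, which is \eqref{eq:dom}. Theorem \ref{thm:H} gives the first statement.

For any diagonal matrix $P$ of zeros and ones, $P+M$ is an irreducible nonsingular $M$-matrix. Hence there are constants $0<c_1\le c_2$ such that
\[
c_1\le s_is_j\left((P+T)^{-1}\right)_{ij}\le c_2\quad\text{for all } i,j \text{ and all such } P.
\]
Choose $\delta\in(0,1)$ with $(nc_2+1)\delta<c_1$, and set
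\[
\bar x_1:=\delta,\qquad \bar x_{j+1}:=-s_js_{j+1}\delta^{j+1}\quad(1\le j<n),\qquad b:=\bar x^++T\bar x.
\]
Let $W_k$ be the set of indices at which $P(x^k)$ and $P(\bar x)$ differ. Then
\begin{equation}\label{eq:err}
\left(P(x^k)+T\right)(x^{k+1}-\bar x)=\left(P(\bar x)-P(x^k)\right)\bar x=\sum_{i\in W_k}\delta^ie_i.
\end{equation}
If $W_k\neq\emptyset$ and $j:=\min W_k<n$, it follows that
\[
s_js_{j+1}x_{j+1}^{k+1}\ge-\delta^{j+1}+c_1\delta^j-nc_2\delta^{j+1}>0.
\]
So $x_{j+1}^{k+1}$ and $\bar x_{j+1}$ have opposite signs, and $j+1\in W_{k+1}$. Since $1\in W_0$, induction shows that $W_k$ contains an index at most $k+1$, for $k=0,\dots,n-1$. In particular $W_{n-1}\ne\emptyset$, and \eqref{eq:err} gives $x^n\ne\bar x$.
\end{proof}

Thus an irreducible positive definite tridiagonal matrix needs $n+1$ iterations for some $b$, however small its off-diagonal entries are. By contrast, a diagonal one needs at most two, and the random almost diagonal problems tested in \cite{ABH} needed at most three.

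\section{Rank-one updates and tripods}\label{sec:tripod}

We now turn to a second class of matrices. Here convergence comes from a linear function that is monotone along the iterates, an argument also used in \cite{HIK} and familiar from policy iteration. By itself that argument gives only an exponential bound. To get a polynomial one, we regard \eqref{eq:newton} as the Newton method for an $M$-matrix with an increasing right-hand side.

\begin{theorem}[Finite convergence for rank-one updates of $M$-matrices]\label{thm:rank}
Let $T=M+uv^\top$, where $M$ is a nonsingular $M$-matrix and $u,v\ge0$. For all $b,x^0\in\R^n$, iteration \eqref{eq:newton} is well defined and finds the unique solution of \eqref{eq:pwls} in at most $\binom{n+2}{2}+1$ iterations.
\end{theorem}

\begin{proof}
For every diagonal $\Delta\ge0$ we have $(\Delta+M)^{-1}\ge0$. By the Sherman-Morrison formula, $\Delta+T$ is nonsingular and
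\[
v^\top(\Delta+T)^{-1}=\frac{v^\top(\Delta+M)^{-1}}{1+v^\top(\Delta+M)^{-1}u}\ge0.
\]
So the method is well defined, there is at most one solution, and \eqref{eq:res} gives $v^\top x^{k+1}\le v^\top x^k$ for $k\ge1$. With $b^k:=b-(v^\top x^k)u$, we obtain
\begin{equation}\label{eq:moving}
\left(P(x^{k-1})+M\right)x^k=b^k\quad\text{and}\quad b^k\le b^{k+1},\qquad k\ge1.
\end{equation}

The matrix $M$ is weighted dominant, so by Theorem \ref{thm:H} there is $z^k$ with $(z^k)^++Mz^k=b^k$. By \eqref{eq:secant}, the inequality $z^++Mz\le x^++Mx$ implies $z\le x$. Since $b^k\le b^{k+1}$ and $(x^k)^++Mx^k=b^k+F(x^k)\ge b^k$, we get $z^k\le z^{k+1}$ and $z^k\le x^k$. Hence the sets $A_k:=\{i:x_i^k>0\}$ and $B_k:=\{i:z_i^k>0\}$ satisfy
\[
B_k\subseteq B_{k+1}\quad\text{and}\quad B_k\subseteq A_k,\qquad k\ge1.
\]

Suppose that none of $x^1,\dots,x^K$ is a solution. Consider an interval $\{k_0,\dots,k_1\}\subseteq\{1,\dots,K\}$ on which $B_k$ equals a fixed set $B$, and put $U_k:=A_k\cup\dots\cup A_{k_1}$. We claim that
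\begin{equation}\label{eq:chain}
U_{k_0}\supsetneq U_{k_0+1}\supsetneq\dots\supsetneq U_{k_1}\supseteq B.
\end{equation}
Assume instead that $U_{k-1}=U_k$ for some $k_0<k\le k_1$. Define $h_i:=\max_{k\le m\le k_1}x_i^m$, so that $U_k=\{i:h_i>0\}$. Fix $i$, let $m$ attain this maximum, and let $p$ be the $i$-th diagonal entry of $P(x^{m-1})$. Since $h\ge x^m$, $h_i=x_i^m$ and the off-diagonal entries of $M$ are nonpositive, \eqref{eq:moving} yields
\[
ph_i+(Mh)_i\le px_i^m+(Mx^m)_i=b_i^m\le b_i^{k_1}.
\]
If $i\in B$, then $p=1$, because $B=B_{m-1}\subseteq A_{m-1}$. If $i\in U_k\setminus B$, then $ph_i\ge0$. If $i\notin U_k=U_{k-1}$, then $i\notin A_{m-1}$ and $p=0$. The three cases together give
\[
\left(P(z^{k_1})+M\right)h\le b^{k_1}=\left(P(z^{k_1})+M\right)z^{k_1}.
\]
Therefore $h\le z^{k_1}$, and so $U_{k-1}=U_k\subseteq B$. It follows that $A_{k-1}=A_k=B$, and \eqref{eq:res} gives $F(x^k)=0$. This contradiction proves \eqref{eq:chain}.

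By \eqref{eq:chain}, the interval has at most $n-|B|+1$ elements. Since the sets $B_k$ are nested, $\{1,\dots,K\}$ splits into such intervals with distinct values of $|B|$. Thus $K\le\sum_{j=0}^n(n-j+1)=\binom{n+2}{2}$.
\end{proof}

The following patterns force a positive definite matrix into this class.

\begin{definition}[Tripod]
A tripod is a connected signed graph with exactly three positive edges, such that these edges form a triangle and deleting them leaves the three vertices of the triangle in different connected components.
\end{definition}

In other words, a tripod is a positive triangle with a connected graph of negative edges, possibly a single vertex, hanging from each corner. It is never balanced.

\begin{proposition}[Matrices on tripods]\label{prop:dec}
If $G$ is a tripod and $T\in\cS(G)$, then $T=M+uu^\top$, where $u\ge0$ and $M$ is a symmetric nonsingular $M$-matrix.
\end{proposition}

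\begin{proof}
Let $Z=\{1,2,3\}$ be the triangle and $R$ the set of the other vertices. Consider the positive definite Schur complement
\[
S:=T_{ZZ}-T_{ZR}T_{RR}^{-1}T_{RZ},
\]
with $S:=T$ if $R$ is empty. Each connected component of the subgraph on $R$ is adjacent to only one vertex of $Z$, so the subtracted matrix is diagonal. Choose $\varepsilon>0$ such that $S'=(s'_{ij}):=S-\varepsilon\Id$ is positive definite. Its off-diagonal entries are $s'_{ij}=t_{ij}>0$. In what follows, $\{i,j,l\}=Z$.
\begin{itemize}
\item[1)] If $s'_{ii}t_{jl}\ge t_{ij}t_{il}$ for every $i$, set $u_i:=\sqrt{t_{ij}t_{il}/t_{jl}}$. Then $u_iu_j=t_{ij}$, and $S'-uu^\top$ is a nonnegative diagonal matrix.
\item[2)] If $s'_{ii}t_{jl}<t_{ij}t_{il}$ for some $i$, set $u:=S'e_i/\sqrt{s'_{ii}}$. Then $S'-uu^\top$ is positive semidefinite by the Cauchy-Schwarz inequality. Its $i$-th row and column vanish, and its $(j,l)$ entry is $t_{jl}-t_{ij}t_{il}/s'_{ii}<0$.
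\end{itemize}
In both cases $u>0$, and $S-uu^\top$ is positive definite with nonpositive off-diagonal entries. Extend $u$ by zeros on $R$ and let $M:=T-uu^\top$. The off-diagonal entries of $M$ are nonpositive. Its block $T_{RR}$ and the corresponding Schur complement are positive definite, and hence so is $M$. Theorem \ref{thm:M} completes the proof.
\end{proof}

The bound $n+1$ does not extend to tripods, as we first show for $n=3$.

\begin{example}[Five iterations on a positive triangle]\label{ex:five}
Let
\[
T=\frac1{50}\begin{pmatrix}1&2&1\\2&5&4\\1&4&6\end{pmatrix},\qquad
b=\frac1{50}\begin{pmatrix}6\\11\\1\end{pmatrix},\qquad
x^0=\begin{pmatrix}-1\\1\\1\end{pmatrix}.
\]
All leading principal minors of $50T$ equal $1$, so $T$ is positive definite. Substitution in \eqref{eq:newton} confirms that
\begin{gather*}
x^1=\frac1{2801}\begin{pmatrix}17149\\-45\\-253\end{pmatrix},\qquad
x^2=\frac1{701}\begin{pmatrix}-1\\3105\\-1953\end{pmatrix},\qquad
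x^3=\frac1{251}\begin{pmatrix}1749\\5\\-253\end{pmatrix},\\
x^4=\frac1{15951}\begin{pmatrix}1749\\3105\\297\end{pmatrix},\qquad
x^5=\frac1{156001}\begin{pmatrix}17149\\30555\\297\end{pmatrix}.
\end{gather*}
The solution is $x^5$.
\end{example}

\begin{theorem}[Worst case for tripods]\label{thm:tripod}
Every tripod $G$ with $n$ vertices satisfies $n+2\le N(G)\le\binom{n+2}{2}+1$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition \ref{prop:dec} and Theorem \ref{thm:rank}.

For the lower bound, say that a signed graph $G'$ has a \emph{run of length $m\geq1$} if there are $T\in\cS(G')$, $b$ and $x^0$ with the following properties: the points $x^1,\dots,x^{m+1}$ have no zero components, $P(x^{m-1})$ and $P(x^m)$ differ in exactly one entry, and $P(x^m)=P(x^{m+1})$. By \eqref{eq:res}, $F(x^m)$ then has exactly one nonzero component, so $N(G')\ge m+1$. These properties survive small perturbations of $T$. In particular, a run survives the addition of edges.

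The positive triangle has a run of length $4$ by Example \ref{ex:five}, and $G$ is obtained from it by successively attaching $n-3$ pendant vertices and then adding edges. It is thus enough to show that attaching a pendant vertex to a vertex $r$ of a connected graph $G'$ turns a run of length $m$ into one of length $m+1$.

Each cofactor of $P(x^m)+T$, with $P(x^m)$ held fixed, is a polynomial in the diagonal and edge entries of $T$. It is not the zero polynomial: by Theorem \ref{thm:M}, it does not vanish at a symmetric nonsingular $M$-matrix with the same underlying graph. After a small perturbation of $T$ within $\cS(G')$, we may therefore assume that $(P(x^m)+T)^{-1}$ has no zero entries. Then \eqref{eq:res} gives $x_r^m\ne x_r^{m+1}$. Choose $\theta$ strictly between these two numbers and different from $x_r^1,\dots,x_r^{m+1}$, and let
\[
\tilde T:=\begin{pmatrix}T&\eta e_r\\\eta e_r^\top&1\end{pmatrix},\qquad
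\tilde b:=\begin{pmatrix}b\\\eta\theta\end{pmatrix},\qquad
\tilde x^0:=\begin{pmatrix}x^0\\0\end{pmatrix},
\]
where $\eta\ne0$ has the sign of the new edge. For small $|\eta|$, the matrix $\tilde T$ is positive definite. By induction on $k=1,\dots,m+2$, the old components of $\tilde x^k$ tend to $x^k$ as $\eta\to0$, and hence have the same signs for small $|\eta|$. By the last equation of the Newton system, the new component has the sign of $\eta(\theta-\tilde x_r^k)$, which is that of $\eta(\theta-x_r^k)$. This sign changes from $k=m$ to $k=m+1$. It does not change from $k=m+1$ to $k=m+2$, since $x^{m+2}=x^{m+1}$. We have obtained a run of length $m+1$.
\end{proof}

\section{Cycles and the classification of patterns}\label{sec:class}

Let $\cC$ be the set of symmetric positive definite matrices, of any order, for which there is $b$ such that \eqref{eq:newton} cycles among three distinct points without zero components. It is invariant under relabeling of the indices. We call a signed graph $G$ \emph{unsafe} if $\cS(G)\cap\cC\ne\emptyset$.

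Our starting point has the same sign pattern as the counterexample in \cite{ABH}. We use a rescaling of the data in \cite{CHR}, because these will serve again in Section \ref{sec:qp}.

\begin{example}[A triangle with exactly one positive edge is unsafe]\label{ex:cycle}
Let
\[
T_0=\frac1{16}\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad
b_0=\frac1{16}\begin{pmatrix}-2\\-1\\3\end{pmatrix}.
\]
The leading principal minors of $16T_0$ are $4$, $11$ and $2$. The points
\[
x=\frac1{25}\begin{pmatrix}5\\1\\15\end{pmatrix},\qquad
y=\frac1{1005}\begin{pmatrix}-71\\-3\\115\end{pmatrix},\qquad
z=\frac1{89}\begin{pmatrix}-107\\49\\-1\end{pmatrix}
\]
satisfy $(P(x)+T_0)y=(P(y)+T_0)z=(P(z)+T_0)x=b_0$. Hence $T_0\in\cC$.
\end{example}

\begin{proposition}[Operations that preserve cycles]\label{prop:ops}
Let $T\in\cC$ have order $n$.
\begin{itemize}
\item[i)] Every symmetric matrix sufficiently close to $T$ belongs to $\cC$.
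\item[ii)] For every $a\in\R^n$, the matrix $T[a]:=\begin{pmatrix}T+aa^\top&a\\a^\top&1\end{pmatrix}$ belongs to $\cC$.
\end{itemize}
\end{proposition}

\begin{proof}
The three points have the form $(P+T)^{-1}b$ and have no zero components. A small change of $T$ preserves their signs, which proves i).

In ii), the matrix $T[a]$ is positive definite because the Schur complement of its last entry is $T$. Take $\rho$ so large that $\rho+a^\top x>0$ at the three points of the cycle, and set
\[
\tilde b:=\begin{pmatrix}b-\rho a\\-\rho\end{pmatrix},\qquad
\tilde x:=\begin{pmatrix}x\\-\rho-a^\top x\end{pmatrix}.
\]
The last component of each $\tilde x$ is negative. If $y$ follows $x$ in the cycle, then
\[
\left(P(\tilde x)+T[a]\right)\tilde y=\begin{pmatrix}(P(x)+T)y-\rho a\\-\rho\end{pmatrix}=\tilde b.\qedhere
\]
\end{proof}

These two operations take $T_0$ to every pattern not treated so far.

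\begin{proposition}[All other patterns are unsafe]\label{prop:unsafe}
A connected signed graph that is neither balanced nor a tripod is unsafe.
\end{proposition}

\begin{proof}
We begin with four observations.
\begin{itemize}
\item[1)] \emph{A graph with an unsafe subgraph is unsafe.} Proposition \ref{prop:ops} ii) with $a=0$ adds an isolated vertex, and i) allows us to add an edge of either sign.

\item[2)] \emph{An unsafe graph remains unsafe if an edge is replaced by a path of the same parity through new vertices.} By induction, it suffices to treat paths with two edges. For the edge $ij$, take $a=\alpha e_i+\beta e_j$ with $\alpha\beta=-t_{ij}$. In $T[a]$ the edge $ij$ disappears, and the new vertex is joined to $i$ and $j$ with the signs of $\alpha$ and $\beta$. These may be any two opposite signs if $t_{ij}>0$, and any two equal signs if $t_{ij}<0$.

\item[3)] \emph{Every odd circuit other than the positive triangle is unsafe.} If the circuit has a negative edge, take it as a first path. Otherwise the circuit has at least five edges, and we take two consecutive ones. In both cases the first path is even and at least two edges remain. Split the remainder into two paths; one is odd and the other is even. Now apply 2) to the triangle of Example \ref{ex:cycle}.

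\item[4)] \emph{A positive triangle with an odd path attached at one corner is unsafe.} For $a=\frac14(1,1,5)^\top$ we have
\[
T_0[a]=\frac1{16}\begin{pmatrix}5&6&0&4\\6&10&0&4\\0&0&32&20\\4&4&20&16\end{pmatrix}.
\]
Its graph is the positive triangle $\{1,2,4\}$ with a positive pendant edge from $4$ to $3$. Apply 2) to this edge.
\end{itemize}

Now let $G$ be connected, not balanced and not unsafe. We must show that it is a tripod. It has an odd circuit, which by 1) and 3) is a positive triangle, with vertex set $Z$. Let $G'$ be obtained by deleting the three edges of this triangle. Every vertex is joined to $Z$ by a path in $G'$.

Suppose that $G'$ has a positive edge. Among the endpoints of such edges, let $i$ be one closest to $Z$, and let $ij$ be a positive edge of $G'$. A shortest path from $Z$ to $i$, possibly trivial, has only negative edges. The vertex $j$ is neither on this path nor in $Z$, for otherwise $j$ would be closer to $Z$ than $i$, or $ij$ would be a deleted edge. The path followed by $ij$ is then an odd path attached to the triangle, contrary to 1) and 4). So all edges of $G'$ are negative.

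Finally, a path in $G'$ between two vertices of $Z$ would form, with an edge of the triangle, a circuit having exactly one positive edge. This is excluded by 1) and 3). Hence $G$ is a tripod.
\end{proof}

We can now answer the question posed in the introduction.

\begin{theorem}[Classification of sign patterns]\label{thm:main}
Let $G$ be a connected signed graph with $n$ vertices.
\begin{itemize}
\item[i)] If $G$ is balanced, then $N(G)=n+1$.
\item[ii)] If $G$ is a tripod, then $n+2\le N(G)\le\binom{n+2}{2}+1$.
\item[iii)] Otherwise $N(G)=\infty$, and \eqref{eq:newton} cycles among three points for some $T\in\cS(G)$ and some $b$.
\end{itemize}
For an arbitrary signed graph $G$, the method converges for all $T\in\cS(G)$, $b$ and $x^0$ if, and only if, each connected component of $G$ is balanced or a tripod.
\end{theorem}

\begin{proof}
The three items are Theorem \ref{thm:bal}, Theorem \ref{thm:tripod} and Proposition \ref{prop:unsafe}. The last statement follows because \eqref{eq:newton} acts independently on the connected components.
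\end{proof}

\begin{corollary}[Sparsity patterns and nonnegative matrices]\label{cor:forest}
Let $\Gamma$ be a graph without signs.
\begin{itemize}
\item[i)] Iteration \eqref{eq:newton} converges for all $b$, all $x^0$ and all symmetric positive definite $T$ with graph $\Gamma$ if, and only if, $\Gamma$ is a forest.
\item[ii)] It does so for all such $T$ with nonnegative entries if, and only if, each component of $\Gamma$ is bipartite or a triangle.
\end{itemize}
\end{corollary}

\begin{proof}
A forest is balanced for every choice of signs. If $\Gamma$ has a circuit, make one of its edges positive and all other edges of $\Gamma$ negative. The component containing it is then neither balanced nor a tripod, which proves i). For ii), a connected graph with only positive edges is balanced exactly when it is bipartite, and is a tripod exactly when it is a triangle.
\end{proof}

\section{Application to quadratic programming}\label{sec:qp}

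The primal-dual active set method \cite{HIK} for \eqref{eq:qp} starts from a set $A_0\subseteq\{1,\dots,n\}$. For $k\ge1$, it solves
\begin{equation}\label{eq:pdas}
\lambda^k=Qz^k+q,\qquad z_i^k=0\quad(i\in A_{k-1}),\qquad \lambda_i^k=0\quad(i\notin A_{k-1}),
\end{equation}
and sets $A_k:=\{i:\lambda_i^k>z_i^k\}$. Its known equivalence with \eqref{eq:newton} involves a matrix inversion, which destroys the pattern of $Q$. The classification nevertheless survives, because the hypotheses of Theorems \ref{thm:H} and \ref{thm:rank} are stable under perturbation.

\begin{theorem}[Classification for the active set method]\label{thm:qp}
Let $G$ be a connected signed graph with $n$ vertices. For all $Q\in\cS(G)$, $q$ and $A_0$, method \eqref{eq:pdas} solves \eqref{eq:qp} in at most $n+1$ iterations if $G$ is balanced, and in at most $\binom{n+2}{2}+1$ iterations if $G$ is a tripod. In every other case it cycles among three sets for some $Q\in\cS(G)$ and some $q$.
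\end{theorem}

\begin{proof}
Let $\varepsilon>0$ be small. Choose $x^0$ whose positive components are those in $A_0$, and put $x^k:=\varepsilon\lambda^k-z^k$ for $k\ge1$. Since $z_i^k\lambda_i^k=0$, we have $A_k=\{i:x_i^k>0\}$. Moreover, $\varepsilon\lambda^k=P(x^{k-1})x^k$ and $z^k=P(x^{k-1})x^k-x^k$. Substituting in \eqref{eq:pdas} shows that $(x^k)$ is the sequence \eqref{eq:newton} for
\[
T_\varepsilon:=\varepsilon(\Id-\varepsilon Q)^{-1}Q,\qquad b_\varepsilon:=\varepsilon(\Id-\varepsilon Q)^{-1}q.
\]
If $x^k$ solves the corresponding equation \eqref{eq:pwls}, then $P(x^{k-1})x^k=(x^k)^+$ by \eqref{eq:res}. Hence $\lambda^k\ge0$ and $z^k\ge0$, so $z^k$ solves \eqref{eq:qp}. Note that $T_\varepsilon$ is symmetric and $T_\varepsilon/\varepsilon\to Q$ as $\varepsilon\to0$.

If $G$ is balanced, then $Q$ has positive diagonal and satisfies \eqref{eq:dom}, as in the proof of Theorem \ref{thm:bal}. This property is preserved by small perturbations and by positive multiples. So Theorem \ref{thm:H} applies to $T_\varepsilon$ for small $\varepsilon$.

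If $G$ is a tripod, write $Q=M+uu^\top$ as in Proposition \ref{prop:dec}. After slightly increasing every component of $u$, the matrix $Q-uu^\top$ is still positive definite, and all its off-diagonal entries are strictly negative. The same then holds for $T_\varepsilon/\varepsilon-uu^\top$ when $\varepsilon$ is small. So Theorem \ref{thm:rank} applies to $T_\varepsilon$.

For the last statement, let $\cC'$ be the set of symmetric positive definite $Q$ for which, for some $q$, method \eqref{eq:pdas} cycles among three sets with no zero components in $\lambda^k-z^k$. For $Q=16T_0$ and $q=16b_0$, the sets $\{2\}$, $\{1,2,3\}$ and $\{3\}$ give, respectively,
\[
\lambda-z=\tfrac13(1,2,2)^\top,\qquad \lambda-z=(-2,-1,3)^\top,\qquad \lambda-z=\tfrac1{11}(-13,6,-2)^\top,
\]
and thus form a cycle, as observed in \cite{CHR}. Dividing $(Q,q)$ by $16$ changes no signs, so $T_0\in\cC'$. Item i) of Proposition \ref{prop:ops} holds for $\cC'$ by continuity. Item ii) holds as well, because $\lambda=Qz+q$ implies
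\[
Q[a]\begin{pmatrix}z\\\rho-a^\top z\end{pmatrix}+\begin{pmatrix}q-\rho a\\-\rho\end{pmatrix}=\begin{pmatrix}\lambda\\0\end{pmatrix},
\]
and for large $\rho$ the new index never enters the active set. Apart from invariance under relabeling, the proof of Proposition \ref{prop:unsafe} uses no other property of $\cC$. It therefore applies to $\cC'$.
\end{proof}

\begin{remark}[Nonsymmetric complementarity problems]
The bound $n+1$ above used only that $Q$ is an $H$-matrix with positive diagonal. For every such $Q$, symmetric or not, method \eqref{eq:pdas} thus finds $z\ge0$ with $Qz+q\ge0$ and $z^\top(Qz+q)=0$ in at most $n+1$ iterations. In this setting it is known as the Newton-min algorithm \cite{BG}.
\end{remark}

\section{Conclusions}

We have found all patterns of zeros and signs on which positive definiteness guarantees the convergence of the semi-smooth Newton method for $x^++Tx=b$. Their components are balanced graphs and tripods, and only forests remain when the signs are free. A pattern therefore either admits a cycle of three points or forces termination in $O(n^2)$ iterations. The same alternative holds for the primal-dual active set method. Along the way, the linear bound known for $M$-matrices was extended to all $H$-matrices with positive diagonal, with the optimal value $n+1$.

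Two questions are left open. For tripods we do not know the order of growth of the worst case, which lies between linear and quadratic. It would also be of interest to classify the sign patterns of nonsymmetric $P$-matrices, where Theorems \ref{thm:H} and \ref{thm:rank} remain available but $t_{ij}$ and $t_{ji}$ may have different signs.

\end{document}
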